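# On the Recovery of the Fisher Subspace by Contrastive Learning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian mixture with a shared covariance, all information about the class lies in the Fisher subspace. A linear encoder that minimizes the InfoNCE loss is known to use only directions from this subspace, but whether it uses all of them when positive pairs are noisy has been open. We show that it need not, and we determine up to absolute constants the noise levels at which it must. Let $\delta$ be the probability that a positive pair is forced to share a component. Every balanced mixture of $K$ components is recovered when $\delta\le 1/(32K)$, whatever its separation or conditioning. Conversely, for every $K\ge600$ there is a balanced planar mixture with arbitrarily small Bayes error on which, for all $\delta\in[600/K,1]$, no classifier of the learned features has accuracy above $5/K$. This range includes noiseless pairs, so it also corrects a recovery statement in the literature. For a family of hierarchical mixtures with equal norms, we find the exact threshold in the limit of large separation. Finally, reducing the weight of the alignment term restores recovery at every noise level.

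## 1. Introduction

Contrastive methods learn representations without labels by pulling positive pairs together and pushing independent samples apart (van den Oord et al., 2018; Chen et al., 2020). Their standard objective is the InfoNCE loss. The learned features often support classification nearly as well as supervised features do.

A growing theory asks which features this objective keeps; Appendix A reviews it. Arora et al. (2019), HaoChen et al. (2021) and Parulekar et al. (2023) gave conditions under which contrastive features are good for classification. Other works showed that features can be lost through strong augmentation, small embedding dimension, or the bias of the optimizer (Jing et al., 2022; Ziyin et al., 2023; Xue et al., 2023).

Bansal et al. (2025) posed the question for linear encoders on Gaussian mixtures with a shared covariance. In their model, a positive pair comes from one component with probability $\delta$ and is independent otherwise. The benchmark is the Fisher subspace $S_F$, which linear discriminant analysis (LDA) computes from labels. They proved that the subspace $S_{\rm Info}$ learned by InfoNCE satisfies $S_{\rm Info}\subseteq S_F$, and they stated equality for $\delta=1$. The inclusion says that no useless direction is kept. To match LDA, one also needs that no useful direction is lost, and for $\delta<1$ this was left unresolved.

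We resolve this question with three results.

- **Recovery from sufficiently noisy pairs.** Let $H$ be the largest leverage of a component mean, which is at most the inverse of the smallest weight. If $\delta\le1/(32H)$, then $S_{\rm Info}=S_F$, and the learned metric matches an explicit LDA metric up to a factor $1\pm60\delta H$ in every direction (Theorem 3.1). A reweighted loss therefore recovers $S_F$ for all $\delta$ (Corollary 3.2).
- **An exact threshold for hierarchical mixtures.** For a balanced, equal-norm family with well-separated subclasses, InfoNCE discards all superclass directions when $\delta<1$ lies above an explicit threshold, and keeps them below it (Theorem 4.2). The threshold is asymptotic to $2/H$.
- **Collapse up to and including noiseless pairs.** Given enough ambient dimensions, the class information of any mixture can be erased by adding components of arbitrarily small total weight (Theorem 4.3). The worst-case threshold for $K$ balanced components is thus $\Theta(1/K)$ (Corollary 4.4).

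These failures occur at the global minimizer of the population loss, with no restriction on the embedding dimension. The loss of rank persists under perturbations of the mixture and for large finite batches (Proposition 4.6).

## 2. Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a matrix $Y$, $\mathrm{Col}(Y)$ is its column space, $Y^+$ its pseudoinverse, and $\mathrm{Sym}\,Y=(Y+Y^\top)/2$. The order $\preceq$ is the positive semidefinite (PSD) order. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Gaussian mixtures and the Fisher subspace

**Definition 2.1.** A *mixture* is a distribution $F=\sum_{k=1}^Kw_k\mathsf N(\mu_k,\Sigma)$ on $\mathbb R^d$ with $K\ge2$ distinct means, positive weights, $\Sigma\succ0$, and $\sum_kw_k\mu_k=0$. It is *balanced* if all weights equal $1/K$. We set

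$$M=\sum_kw_k\mu_k\mu_k^\top,\qquad C=\Sigma+M,\qquad S_F=\mathrm{span}\{\Sigma^{-1}\mu_k\},\qquad H=\max_k\mu_k^\top M^+\mu_k .$$

The weighted average of $\mu_k^\top M^+\mu_k$ is $\dim S_F$, and $w_k\mu_k\mu_k^\top\preceq M$. Hence, with $w_{\min}=\min_kw_k$,

$$1\le\dim S_F\le H\le 1/w_{\min}. \tag{1}$$

When $\Sigma=I$, a *symmetry* of $F$ is an orthogonal map that permutes the means and preserves their weights.

### 2.2 Contrastive learning framework

We use the model of Bansal et al. (2025). Fix $\delta\in(0,1]$. With probability $\delta$, a component is drawn according to $w$ and $x,\hat x$ are independent samples from it. Otherwise $x,\hat x$ are independent samples from $F$. The negative sample $\tilde x\sim F$ is independent of both. An encoder $x\mapsto A^\top x$, with $A\in\mathbb R^{d\times r}$, has loss

$$\mathcal L(A)=-\mathbb E\big[x^\top AA^\top\hat x\big]+\mathbb E_x\log\mathbb E_{\tilde x}\exp\big(x^\top AA^\top\tilde x\big). \tag{2}$$

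Throughout, $r$ is any integer with $r\ge\dim S_F$.

Let $\psi(\theta)=\log\sum_kw_ke^{\theta^\top\mu_k}$. Since $\mathbb E[x\hat x^\top]=\delta M$, we have $\mathcal L(A)=L(AA^\top)$, where

$$L(B)=-\delta\,\mathrm{tr}(BM)+\tfrac12\mathrm{tr}(B\Sigma BC)+\mathbb E\,\psi(Bx). \tag{3}$$

The gradient of $L$ on symmetric matrices is

$$G(B)=\mathrm{Sym}\,\mathbb E\big[x\,(\Sigma Bx+\nabla\psi(Bx))^\top\big]-\delta M. \tag{4}$$

By Lemma B.1, $L$ has a unique PSD minimizer $B^*$, and the minimizers of (2) are exactly the matrices with $AA^\top=B^*$. They all have the same column space $S_{\rm Info}=\mathrm{Col}(B^*)$. We say that $F$ is *recovered* at $\delta$ if $S_{\rm Info}=S_F$.

## 3. Recovery of the Fisher subspace

### 3.1 Arbitrary mixtures

**Theorem 3.1.** *For any mixture and any $0<\delta\le1/(32H)$:*

1. *$S_{\rm Info}=S_F$.*
2. *With $B_0=\delta\,C^{-1}MC^{-1}$,*
$$(1-60\delta H)\,B_0\preceq B^*\preceq(1+60\delta H)\,B_0 .$$

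*In particular, both statements hold when $\delta\le w_{\min}/32$.*

The proof is in Appendix C.

**Proof sketch for Theorem 3.1.** In coordinates where $C=I$, the gradient is $G(B)=B-\delta M+\mathcal E(B)$, with a remainder $\mathcal E$ of second order in $B$. We localize the minimizer and then expand its optimality condition, as Shen et al. (2025) do for a bilinear softmax loss on Gaussian mixtures.

A bound on $\|\mathcal E\|$ does not suffice here, because $M$ can have arbitrarily small eigenvalues. Lemma C.1 instead bounds $v^\top\mathcal Ev$ in terms of the signal $v^\top Mv$ in the same direction. It treats the contribution of the means by a Schur test, which avoids an extra factor of the dimension. It treats the Gaussian noise by integration by parts. A continuity argument in $\delta$ then gives $\|B^*\|<2\delta$. At that scale, any missing Fisher direction would be a descent direction.

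The loss (3) depends on $\delta$ only through its first term. Multiplying that term by $\alpha$ therefore replaces $\delta$ by $\alpha\delta$.

**Corollary 3.2.** *Multiply the first term of (2) by any $\alpha\in(0,w_{\min}/32]$. For every $\delta\in(0,1]$, every minimizer of the resulting loss has column space $S_F$.*

This modification needs only a lower bound on the weights. It uses neither labels nor the value of $\delta$.

### 3.2 Symmetric mixtures

Symmetry can give recovery beyond the range of Theorem 3.1.

**Proposition 3.3.** *Let $\Sigma=I$ and $S_F=\mathbb R^d$.*

1. *If the symmetries of $F$ act irreducibly on $\mathbb R^d$, then $F$ and all mixtures with sufficiently close parameters are recovered at every $\delta\in(0,1]$.*
2. *If the symmetries act transitively on the means, then $F$ is recovered at $\delta=1$.*

The proof is also in Appendix C. Part 1 covers balanced mixtures whose means are close to a regular simplex, so simulations on such mixtures would not reveal the failures below.

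## 4. Collapse of Fisher directions

The mechanism can be read from (4). The gradient compares the correlation between a sample and its softmax-weighted negatives with the correlation $\delta M$ of positive pairs. Because the softmax is nonlinear, fitting some directions also creates correlation in others. Where this induced correlation exceeds the target, the loss would prefer a negative weight. The constraint $B\succeq0$ then sets that weight to zero, however informative the direction is. Lemma D.1 makes this precise.

### 4.1 Hierarchical mixtures

**Definition 4.1.** Let $q\ge2$, $n\ge3$ and $\rho,\kappa>0$, and let $\mathbb R^q_0$ be the vectors in $\mathbb R^q$ whose entries sum to zero. The *hierarchical mixture* on $\mathbb R^{nq}\times\mathbb R_0^q$ is balanced, has $\Sigma=I$, and has the $K=q2^n$ means

$$\mu_{i,y}=\big(\rho\,e_i\otimes y,\ \kappa(e_i-\mathbf 1/q)\big),\qquad i\in\{1,\dots,q\},\quad y\in\{\pm1\}^n .$$

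We call $i$ the superclass. The subclasses of each superclass vary in their own block of $n$ coordinates. All means have the same norm, $S_F$ is the whole space, and $H=nq+q-1$.

The function $(n-1)\log\cosh\beta-\beta$ is strictly convex, vanishes at $0$ with negative slope, and tends to infinity. Let $\beta_n$ be its unique positive zero, and set

$$c_n=\cosh^n\beta_n,\qquad \delta_{n,q}=\frac{c_n-1}{c_n+q-1}.$$

**Theorem 4.2.** *Fix $q$, $n$ and $\delta\in(0,1)$ with $\delta\ne\delta_{n,q}$. There is a $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $\kappa>0$:*

1. *If $\delta<\delta_{n,q}$, then $S_{\rm Info}=S_F$.*
2. *If $\delta>\delta_{n,q}$, then $S_{\rm Info}=\mathbb R^{nq}\times\{0\}$. In this case, every affine classifier of $A^\top x$ mispredicts the superclass with probability at least $(q-1)/(2q)$.*

The proof is in Appendix D. Here an affine classifier outputs the index of the largest of $q$ affine functions, with ties going to the smallest index. On the raw data, choosing the largest of the last $q$ coordinates has vanishing error as $\kappa\to\infty$. For $\kappa>\rho$, the discarded directions are the leading directions of LDA.

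Two cases show the size of the threshold.

- For $n=3$, $t=\cosh\beta_3$ solves $t^3=t^2+t+1$, so $t<1.84$ and $c_3<6.25$. Thus $\delta_{3,q}<42/K$. The smallest example has 16 components in dimension 7, with $\delta_{3,2}\approx0.723$.
- As $n\to\infty$, we have $\beta_n\sim2/n$ and $c_n-1\sim2/n$, so $H\delta_{n,q}\to2$. The dependence on $H$ in Theorem 3.1 is therefore optimal.

By Proposition 3.3, the hierarchical mixture is recovered at $\delta=1$. Recovery is thus not monotone in $\delta$.

### 4.2 Erasing an arbitrary mixture

The next result includes $\delta=1$ and applies to nonlinear classifiers as well.

**Theorem 4.3.** *Let $F_0$ be any mixture on $\mathbb R^d$, with covariance parameter $\Sigma$, whose Fisher subspace has dimension $m\le d/2$. Let $0<w\le1/(600m)$. There are a translate $F_0'$ of $F_0$ and vectors $\nu_1,\dots,\nu_{4m}$ such that*

$$F=(1-4mw)\,F_0'+w\sum_{j=1}^{4m}\mathsf N(\nu_j,\Sigma)$$

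*is a mixture with the following property. For every $\delta\in[600w,1]$ and every minimizer $A$ of (2), the feature $A^\top x$ has the same distribution under all components of $F'_0$.*

The translation only recenters the data. The proof, in Appendix E, attaches four components to each Fisher direction of $F_0$. After the two axes are rescaled, they lie at $(\pm1,1)$ and $(\pm2,5)$, where the second axis is the direction to be erased.

Let $\delta^*(K)$ be the supremum of all $\delta_0\le1$ such that every balanced mixture of $K$ components is recovered at every $\delta\in(0,\delta_0]$.

**Corollary 4.4.** *For every $K\ge2$,*

$$\frac1{32K}\le\delta^*(K)\le\frac{600}K .$$

*Moreover, for every $K\ge600$ and $\varepsilon>0$, there is a balanced mixture of $K$ unit-covariance Gaussians in the plane with Bayes error at most $\varepsilon$ such that, for every $\delta\in[600/K,1]$, every classifier of the InfoNCE features has accuracy at most $5/K$.*

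**Remark 4.5.** Bansal et al. (2025) state that $S_{\rm Info}=S_F$ whenever $\delta=1$ and $r\ge K$. See Proposition B.1 of their preprint, which underlies their Theorem 4.1. Corollary 4.4 shows that this statement needs an additional hypothesis, such as the one in Proposition 3.3(2). Their inclusion $S_{\rm Info}\subseteq S_F$ is unaffected.

### 4.3 Stability

In Theorems 4.2(2) and 4.3, the gradient $G(B^*)$ is positive definite on the discarded subspace. This makes the loss of rank stable. For $N$ independent negatives $\tilde x_i$, put $s_0=x^\top B\hat x$ and $s_i=x^\top B\tilde x_i$, and define the finite-batch loss

$$L_N(B)=\mathbb E\Big[-s_0+\log\Big(\frac1{N+1}\sum_{i=0}^Ne^{s_i}\Big)\Big].$$

**Proposition 4.6.** *Suppose $G(B^*)$ has rank $j\ge1$. For all sufficiently close values of $(\delta,w,\mu,\Sigma)$, the PSD minimizer of $L$ has rank at most $d-j$. For all sufficiently large $N$, so does every PSD minimizer of $L_N$.*

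The proof is in Appendix E. Taking $d=\dim S_F$ in our examples shows that recovery fails on a nonempty open set of mixtures.

## 5. Conclusion

Linear InfoNCE does not always learn the Fisher subspace of a Gaussian mixture. Over balanced mixtures of $K$ components, recovery is guaranteed for $\delta$ up to order $1/K$ and can fail at every larger value. Reweighting the alignment term removes the failure. We have not determined the best constant in this threshold. Our results also concern population losses and unnormalized linear encoders. Small batches and normalized embeddings remain to be studied.

## References

- Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., and Saunshi, N. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- Bansal, P., Kavis, A., and Sanghavi, S. Understanding contrastive learning via Gaussian mixture models. *NeurIPS*, 2025. arXiv:2411.03517. Statement numbers refer to the preprint version titled *Understanding self-supervised learning via Gaussian mixture models*.
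- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
- Chen, T., Luo, C., and Li, L. Intriguing properties of contrastive losses. *NeurIPS*, 2021.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Ji, W., Deng, Z., Nakada, R., Zou, J., and Zhang, L. The power of contrast for feature learning: A theoretical analysis. *JMLR*, 2023.
- Jing, L., Vincent, P., LeCun, Y., and Tian, Y. Understanding dimensional collapse in contrastive self-supervised learning. *ICLR*, 2022.
- Lauritzen, S., Uhler, C., and Zwiernik, P. Total positivity in exponential families with application to binary variables. *Annals of Statistics*, 2021.
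- Parulekar, A., Collins, L., Shanmugam, K., Mokhtari, A., and Shakkottai, S. InfoNCE loss provably learns cluster-preserving representations. *COLT*, 2023.
- Robinson, J., Sun, L., Yu, K., Batmanghelich, K., Jegelka, S., and Sra, S. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Shen, W., Zhou, R., Yang, J., and Shen, C. On the training convergence of transformers for in-context classification of Gaussian mixtures. *ICML*, 2025.
- van den Oord, A., Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Xue, Y., Joshi, S., Gan, E., Chen, P.-Y., and Mirzasoleiman, B. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.
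- Ziyin, L., Lubana, E. S., Ueda, M., and Tanaka, H. What shapes the loss landscape of self-supervised learning? *ICLR*, 2023.

# Appendix

Appendix A discusses earlier work, and Appendix B collects general tools. Appendix C proves the recovery results. Appendices D and E prove the collapse results.

## A. Related work

**Guarantees for contrastive features.** The closest work is Bansal et al. (2025). The model, the convex reformulation in $B=AA^\top$, and the inclusion $S_{\rm Info}\subseteq S_F$ are theirs. Arora et al. (2019) bound downstream risk in a latent class model and give failures for restricted encoder classes. HaoChen et al. (2021) and Ji et al. (2023) study losses that reduce to spectral problems. Parulekar et al. (2023) analyze InfoNCE under assumptions linking the encoder class to the augmentations. The limit of infinitely many negatives appears in Wang and Isola (2020). They and Chen et al. (2021) also weight the two terms of the loss separately.

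**Collapse and feature suppression.** Jing et al. (2022) trace dimensional collapse to strong augmentation and implicit regularization. Ziyin et al. (2023) expand the loss near the origin and study the effects of augmentation and imbalance. Chen et al. (2021), Robinson et al. (2021) and Xue et al. (2023) study the suppression of one feature by another. In our examples the optimal metric is unique, the embedding dimension is unrestricted, and the lost directions can be the most discriminative ones.

**Techniques.** Shen et al. (2025) show that a convex in-context classification loss has a minimizer near the LDA matrix, by a coarse localization followed by a Taylor expansion of the stationarity equation. Theorem 3.1 uses the same two steps, with a direction-wise relative error in place of an entrywise one. A sign constraint that sets a parameter to zero when its moment is already overfitted is familiar from estimation under total positivity (Lauritzen et al., 2021).

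## B. Useful lemmas

**Lemma B.1.** *For any mixture and any $\delta\in[0,1]$:*

1. *$L$ has a unique PSD minimizer $B^*$. It is the only $B\succeq0$ with*
$$G(B)\succeq0,\qquad G(B)B=0, \tag{5}$$
*and it is continuous in $(\delta,w,\mu,\Sigma)$.*
2. *An invertible change of variables $x\mapsto Tx$ sends $B^*$ to $T^{-\top}B^*T^{-1}$ and $S_F$ to $T^{-\top}S_F$. It leaves $H$ unchanged.*
3. *If $\Sigma=I$, then $B^*$ commutes with every symmetry $O$. If $B$ commutes with $O$, so does $G(B)$.*
4. *$\mathrm{Col}(B^*)\subseteq S_F$. If $\Sigma=I$, the restriction of $B^*$ to $S_F$ is the minimizer for the mixture projected onto $S_F$.*

*Proof.* (1) The last term of (3) is convex, and the quadratic term is strongly convex with modulus $\lambda_{\min}(\Sigma)^2$. This gives existence and uniqueness, and (5) is the optimality condition on the PSD cone. Let primes denote a second parameter value. Adding the two variational inequalities and using strong convexity gives

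$$\lambda_{\min}(\Sigma')^2\,\|B^{*\prime}-B^*\|_F\le\|G'(B^*)-G(B^*)\|_F .$$

Since $|\nabla\psi|\le\max_k|\mu_k|$, expression (4) is continuous in the parameters. Hence so is $B^*$.

(2) The stated transformation preserves every score $x^\top Bx'$. The claims about $S_F$ and $H$ follow from their definitions.

(3) We have $L(O^\top BO)=L(B)$. Use uniqueness for the first claim and differentiate for the second.

(4) By part 2 we may take $\Sigma=I$. The map that fixes $S_F$ and negates $S_F^\perp$ is a symmetry, so $B^*=B_1\oplus B_2$ on $S_F\oplus S_F^\perp$. For such matrices, $L$ equals the projected loss at $B_1$ plus $\frac12\|B_2\|_F^2$. Thus $B_2=0$. ∎

By part 4, $B^*$ has rank at most $\dim S_F\le r$. It can therefore be written as $AA^\top$, as used in Section 2.2.

**Lemma B.2** (Boucheron et al., 2013, Theorem 5.5). *If $\zeta$ is a standard Gaussian vector and $f$ is 1-Lipschitz, then $\mathbb Ee^{tf(\zeta)}\le e^{t\mathbb Ef(\zeta)+t^2/2}$ for all real $t$.*

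**Lemma B.3** (Rockafellar, 1970, Theorems 10.8 and 25.7). *If finite differentiable convex functions on a Euclidean space converge pointwise to a finite differentiable function, then the functions and their gradients converge uniformly on compact sets.*

## C. Recovery of the Fisher subspace

### C.1 Notations

The matrix $B_0$ transforms like $B^*$ under the changes of variables and the restriction in Lemma B.1. We may therefore assume $S_F=\mathbb R^m$ and $C=I$. Then

$$0\prec M\prec I,\qquad \Sigma=I-M,\qquad |\mu_k|^2\le H,\qquad m\le H .$$

Write $x=\mu+g$, where $\mu$ is a random mean and $g\sim\mathsf N(0,\Sigma)$ is independent of it. Let $\tilde\mu$ be an independent copy of $\mu$, and let $\tilde{\mathbb E}$ average over $\tilde\mu$ alone. With $\phi(\theta)=\psi(\theta)-\frac12\theta^\top M\theta$, equation (4) becomes

$$G(B)=B-\delta M+\mathcal E(B),\qquad \mathcal E(B)=\mathrm{Sym}\,\mathbb E\big[x\,\nabla\phi(Bx)^\top\big]. \tag{6}$$

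### C.2 The remainder bound

**Lemma C.1.** *Let $B$ be symmetric with $\lambda=\|B\|\le1/(16H)$. For every vector $v$, with $\sigma=(v^\top Mv)^{1/2}$,*

$$|v^\top\mathcal E(B)v|\le3\lambda^2H\sigma^2+4.9\,\lambda H\sigma\,|B\Sigma v| .$$

*Proof.* **Step 1: an envelope for the scores.** Let $s=x^\top B\tilde\mu$. Then

$$|s|\le\tau:=\lambda\sqrt H\,(\sqrt H+|g|).$$

Put $W=e^{2\tau}$ and $\omega=(\mathbb EW^2)^{1/2}$. Since $\Sigma\preceq I$ and $\mathbb E|g|\le\sqrt H$, Lemma B.2 gives $\mathbb EW^2\le\exp(8\lambda H+8\lambda^2H)$. Using $\lambda\le\lambda H\le1/16$ and convexity of the exponential,

$$\omega\le e^{4.25\lambda H}\le1+4.9\lambda H\le1.31 . \tag{7}$$

For any fixed $y$, the Cauchy–Schwarz inequality and the Gaussian fourth moment give the first bound below. The second follows because $\mu$ is centered and independent of $g$, and $M+\Sigma=I$:

$$\mathbb E[W(g^\top y)^2]\le\sqrt3\,\omega\,y^\top\Sigma y,\qquad \mathbb E[W(x^\top y)^2]\le\sqrt3\,\omega|y|^2 . \tag{8}$$

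Let $a=v^\top\mu$ and $\tilde a=v^\top\tilde\mu$. We split $v^\top\mathcal E(B)v=T_1+T_2$, where

$$T_1=\mathbb E[a\,v^\top\nabla\phi(Bx)],\qquad T_2=\mathbb E[(v^\top g)\,v^\top\nabla\phi(Bx)].$$

**Step 2: the contribution of the means.** Let $Z=\tilde{\mathbb E}e^s$. Since $\tilde{\mathbb E}s=0$, we have $1\le Z\le e^\tau$. Since $\tilde{\mathbb E}\tilde a=0$,

$$v^\top\nabla\phi(Bx)=\tilde{\mathbb E}[\tilde a\,\xi],\qquad \xi=\frac{e^s}Z-1-s=(e^s-1-s)-\frac{e^s(Z-1)}Z .$$

Taylor's theorem gives $0\le e^s-1-s\le e^\tau s^2/2$, and hence $Z-1\le e^\tau\tilde{\mathbb E}s^2/2$. Therefore

$$|\xi|\le\tfrac12W\,(s^2+\tilde{\mathbb E}s^2),\qquad \tilde{\mathbb E}s^2=x^\top BMBx\le\lambda^2|x|^2 .$$

The variable $W$ is even in $g$, so $\mathbb E[Wg]=0$. Summing (8) over an orthonormal basis where needed, we obtain

$$\mathbb E\big[|\xi|\,\big|\,\mu\big]\le\lambda^2\big(|\mu|^2\,\mathbb EW+\mathbb E[W|g|^2]\big)\le(1+\sqrt3)\,\omega\lambda^2H,$$

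$$\mathbb E\big[|\xi|\,\big|\,\tilde\mu\big]\le\tfrac{\sqrt3}2\,\omega\,\big(|B\tilde\mu|^2+\lambda^2m\big)\le\sqrt3\,\omega\lambda^2H .$$

Since $|a\tilde a|\le(a^2+\tilde a^2)/2$ and $\mathbb Ea^2=\sigma^2$,

$$|T_1|=|\mathbb E[a\tilde a\xi]|\le\tfrac12(1+2\sqrt3)\,\omega\lambda^2H\sigma^2\le3\lambda^2H\sigma^2 .$$

**Step 3: the contribution of the noise.** Gaussian integration by parts gives

$$T_2=\mathbb E\big[v^\top\nabla^2\phi(Bx)\,B\Sigma v\big].$$

The matrix $\nabla^2\psi(Bx)$ is the covariance of $\tilde\mu$ after its law is reweighted by $e^s/Z\in[1/W,W]$. A variance is the minimum over $c$ of the second moment about $c$. Hence $M/W\preceq\nabla^2\psi(Bx)\preceq WM$, and so

$$\|M^{-1/2}\nabla^2\phi(Bx)M^{-1/2}\|\le W-1 .$$

By (7) and $M\preceq I$,

$$|T_2|\le(\omega-1)\,\sigma\,|M^{1/2}B\Sigma v|\le4.9\,\lambda H\sigma|B\Sigma v|.\qquad∎$$

### C.3 Proof of Theorem 3.1

Write $B=B^*$ and $\lambda=\|B\|$, both regarded as functions of $\delta$.

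**Localization.** We first show that

$$\delta>0\ \text{ and }\ \lambda\le1/(16H)\quad\Longrightarrow\quad\lambda<2\delta. \tag{9}$$

This is clear if $\lambda=0$. Otherwise take a unit vector with $Bv=\lambda v$. By (5), $G(B)v=0$. Since $\sigma\le1$ and $|B\Sigma v|\le\lambda$, equation (6) and Lemma C.1 give

$$\lambda\le\delta+7.9\lambda^2H<\delta+\lambda/2,$$

which proves (9).

At $\delta=0$ we have $G(0)=0$, so $\lambda=0$. Suppose that $\lambda\ge1/(16H)$ at some $\delta\le1/(32H)$. By continuity, $\lambda=1/(16H)$ at some $\delta'\in(0,\delta]$. Then (9) gives $1/(16H)<2\delta'\le1/(16H)$, a contradiction. Hence $\lambda<2\delta\le1/(16H)$ throughout the range of the theorem.

**Relative error.** Fix $v\ne0$ and put $t=v^\top Bv/(\delta\sigma^2)\ge0$. Since $\Sigma=I-M$ and $B\succeq0$,

$$|B\Sigma v|\le|Bv|+|BMv|\le\sigma\sqrt{\lambda\delta t}+\lambda\sigma .$$

Substituting this into Lemma C.1 and using $\lambda\le2\delta$ gives

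$$\left|\frac{v^\top G(B)v}{\delta\sigma^2}-(t-1)\right|\le\delta H\big(31.6+14\sqrt t\big). \tag{10}$$

If $t=0$, then (10) and $\delta H\le1/32$ imply $v^\top G(B)v<0$, contradicting (5). Thus $B\succ0$, which is part 1.

Now (5) forces $G(B)=0$. By (10), $t\le2+\frac12\sqrt t$, so $t<4$. Applying (10) again gives $|t-1|\le60\delta H$. Since $B_0=\delta M$ in these coordinates and $v$ was arbitrary, part 2 follows. ∎

### C.4 Proof of Proposition 3.3

(1) The eigenspaces of $B^*$ are invariant under the symmetries, so $B^*=bI$. We have $b>0$, because $G(0)=-\delta M$ violates (5). Nearby mixtures have all weights at least $w_{\min}/2$, so Theorem 3.1 covers $\delta\le w_{\min}/64$. On the compact interval $[w_{\min}/64,1]$, continuity keeps the minimizer positive definite for all sufficiently close mixtures.

(2) Transitivity makes the weights equal. Suppose $B^*v=0$ with $v\ne0$. The numbers $a_k=v^\top\mu_k$ sum to zero and are not all zero. Define

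$$Q_{kj}=\mathbb E\,\frac{\exp(\mu_j^\top B^*(\mu_k+g))}{\sum_l\exp(\mu_l^\top B^*(\mu_k+g))}>0,\qquad g\sim\mathsf N(0,I).$$

The rows of $Q$ sum to one. By Lemma B.1(3), $Q$ is invariant under the permutations induced by symmetries. Its column sums are therefore equal, and so also equal one. Since $v^\top g$ is independent of $B^*g$, equation (4) at $\delta=1$ gives

$$v^\top G(B^*)v=\frac1K\sum_{k,j}a_kQ_{kj}a_j-\frac1K\sum_ka_k^2=-\frac1{2K}\sum_{k,j}Q_{kj}(a_k-a_j)^2<0 .$$

This contradicts (5). ∎

## D. Collapse in hierarchical mixtures

### D.1 A certificate for collapse

Let $\Sigma=I$, and write the means in two blocks as $\mu_k=(\rho u_k,a_k)$. Let $(u,a)$ equal $(u_k,a_k)$ with probability $w_k$. Assume that:

- $(u,a)$ and $(-u,a)$ have the same law;
- $u$ is not identically zero, and its law is invariant under permutations and sign changes of coordinates.

Let $\langle\cdot\rangle_\theta$ denote the average over components with weights proportional to $w_ke^{\theta^\top u_k}$. For $\eta\ge0$, put $z=u+\eta\zeta$, where $\zeta$ is an independent standard Gaussian vector. Define

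$$f_\eta(\beta)=\frac{\mathbb E\big[\beta\eta^2|z|^2+z^\top\langle u\rangle_{\beta z}\big]}{\mathbb E|u|^2},\qquad J_\eta(\beta)=\mathrm{Sym}\,\mathbb E\big[a\,\langle a\rangle_{\beta z}^\top\big].$$

The tilted averages are bounded. By dominated convergence, $f$ and $J$ are jointly continuous in $(\eta,\beta)$, including at $\eta=0$.

**Lemma D.1.** *Let $\eta=1/\rho$ and $B_\beta=\mathrm{diag}(\beta\rho^{-2}I,0)$. Then*

$$G(B_\beta)=\mathrm{diag}\Big(\rho^2\big(f_\eta(\beta)-\delta\big)\mathbb E[uu^\top],\ \ J_\eta(\beta)-\delta\,\mathbb E[aa^\top]\Big),$$

*and $f_\eta$ is strictly increasing. For $\beta>0$, we have $B^*=B_\beta$ if and only if*

$$f_\eta(\beta)=\delta\quad\text{and}\quad J_\eta(\beta)\succeq\delta\,\mathbb E[aa^\top]. \tag{11}$$

*Proof.* Write $x=(\rho z,\,a+\zeta')$, where $\zeta'$ is standard Gaussian and independent of $(u,a,\zeta)$. Then

$$B_\beta x+\nabla\psi(B_\beta x)=\big(\rho(\beta\eta^2z+\langle u\rangle_{\beta z}),\ \langle a\rangle_{\beta z}\big).$$

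Substitute this into (4). The off-diagonal blocks vanish by the first assumption and Lemma B.1(3). The first diagonal block depends only on the law of $u$. By the second assumption, both it and $\mathbb E[uu^\top]$ are multiples of $I$, and taking traces identifies the multiple. In the second diagonal block, $\zeta'$ averages out.

The derivative of the strictly convex function $\beta\mapsto L(B_\beta)$ is $(f_\eta(\beta)-\delta)\mathbb E|u|^2$, so $f_\eta$ is strictly increasing. Finally, (11) is condition (5) for $B_\beta$. ∎

### D.2 Proof of Theorem 4.2

**Form of the minimizer.** The symmetries include sign changes of each of the first $nq$ coordinates and permutations within a block. They also include simultaneous permutations of the blocks and of the last $q$ coordinates. Permutations act irreducibly on $\mathbb R_0^q$, so

$$B^*=\mathrm{diag}(\beta\rho^{-2}I,\gamma I)\qquad\text{for some }\beta,\gamma\ge0 .$$

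If $\beta=0$, the first block of $B^*x+\nabla\psi(B^*x)$ vanishes by sign symmetry. The first block of $G(B^*)$ is then $-\delta\rho^2I/q$, contradicting (5). Thus $\beta>0$, and it remains to decide whether $\gamma=0$.

**The limit of large separation.** Apply Lemma D.1 with $u=e_i\otimes y$ and $a=\kappa(e_i-\mathbf 1/q)$. By symmetry, $J_\eta(\beta)=h_\eta(\beta)\mathbb E[aa^\top]$ for a scalar $h_\eta(\beta)$. Neither $f_\eta$ nor $h_\eta$ depends on $\kappa$.

At $\eta=0$, tilting by $\beta\,e_i\otimes y$ multiplies the total weight of superclass $i$ by $c=\cosh^n\beta$ and leaves the others unchanged. Within superclass $i$, the tilted mean of the sign vector is $y\tanh\beta$. Hence

$$f_0(\beta)=\frac{c\tanh\beta}{c+q-1},\qquad h_0(\beta)=\frac{c-1}{c+q-1}.$$

The difference $h_0-f_0$ has the sign of

$$c(1-\tanh\beta)-1=e^{-\beta}\cosh^{n-1}\beta-1 .$$

It is therefore negative on $(0,\beta_n)$ and positive on $(\beta_n,\infty)$. Also, $f_0$ increases strictly from $0$ to $1$, and $f_0(\beta_n)=h_0(\beta_n)=\delta_{n,q}$.

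**Finite separation.** Let $\bar\beta=f_0^{-1}(\delta)$. By continuity and strict monotonicity, for small $\eta$ the equation $f_\eta(\beta)=\delta$ has a unique solution $\beta(\eta)$, and $\beta(\eta)\to\bar\beta$ as $\eta\to0$. For small $\eta$, the quantity $h_\eta(\beta(\eta))-\delta$ thus has the sign of $h_0(\bar\beta)-f_0(\bar\beta)$, which is the sign of $\delta-\delta_{n,q}$. By (11), $\gamma=0$ if $\delta>\delta_{n,q}$, and $\gamma>0$ if $\delta<\delta_{n,q}$.

**Affine classifiers.** If $\gamma=0$, then $A^\top x$ is a linear function of the first $nq$ coordinates. Its law given any superclass is symmetric about the origin. The $q$ decision regions of an affine classifier are disjoint and convex, so $q-1$ of them omit the origin. A convex set that omits the origin is disjoint from its negative, and so has probability at most $1/2$ under a symmetric law. The error is therefore at least $(q-1)/(2q)$. ∎

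## E. Erasure and stability

### E.1 A scalar inequality

For a real number $D\ge600$ and $y>0$, define

$$\begin{aligned}
Z(y)&=D-4+y+y^{-1}+y^2+y^{-2},\\
U(y)&=y-y^{-1}+2(y^2-y^{-2}),\\
V(y)&=y+y^{-1}+5(y^2+y^{-2})-12,
\end{aligned}$$

and

$$\Phi(X)=\frac15\left(\frac{U(X)}{Z(X)}+\frac{2U(X^2)}{Z(X^2)}\right),\qquad \Gamma(X)=\frac{V(X)}{Z(X)}+\frac{5V(X^2)}{Z(X^2)} .$$

**Lemma E.1.** *Let $X_+=\sqrt{1.1D}$. Then $\Phi(5)<600/D$ and $\Phi(X_+)>1$. Moreover, $\Gamma(X)>26.2\,\Phi(X)>0$ for all $X\in[5,X_+]$.*

*Proof.* Write $P_1=U(X)/Z(X)$ and $P_2=U(X^2)/Z(X^2)$. For $y\ge5$, the definitions give

$$\begin{gathered}
2y^2+y-1\le U(y)\le2y^2+y,\qquad V(y)\ge5y^2+y-12,\\
D-4+y+y^2\le Z(y)\le D-3+y+y^2,\qquad 2Z(y)\le U(y)+2D+y .
\end{gathered}\tag{12}$$

*Left endpoint.* Since $Z\ge D$, we have $\Phi(5)\le(55+2\cdot1275)/(5D)=521/D$.

*Right endpoint.* At $X=X_+$ we have $X\le0.05D$. By (12),

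$$P_1\ge1+\frac{0.1D}{2.15D}>1.04,\qquad P_2\ge2-\frac{2D+X^2}{X^4}=2-\frac{3.1}{1.21D}>1.99 .$$

Thus $\Phi(X_+)>(1.04+3.98)/5>1$.

*The whole interval.* First, $P_1\le1.06$, because

$$1.06Z(X)-U(X)\ge1.06(D-4)-0.94X^2\ge0.026D-4.24>0 .$$

Next, use the last inequality of (12) at $y=X^2$, together with $D+X^2/2\le Z(X)$. This gives $1/P_2\le\frac12+Z(X)/U(X^2)$, and so

$$\frac{P_1}{P_2}\le\frac{P_1}2+\frac{U(X)}{U(X^2)}\le0.53+\frac{2X^2+X}{2X^4}\le0.574 .$$

By (12) again,

$$V(y)-2.14\,U(y)\ge0.72y^2-1.14y-12>0\quad\text{for }y\ge5,$$

$$V(y)-2.46\,U(y)\ge0.08y^2-1.46y-12>0\quad\text{for }y\ge25 .$$

Hence $\Gamma\ge2.14P_1+12.3P_2$. Since $26.2\,\Phi=5.24P_1+10.48P_2$,

$$\Gamma-26.2\,\Phi\ge1.82P_2-3.1P_1\ge(1.82-1.78)P_2>0 .\qquad∎$$

### E.2 Proof of Theorem 4.3

**Construction.** By Lemma B.1(2), take $\Sigma=I$. Choose a subspace $\mathbb R^m\times\mathbb R^m$ whose second factor is the span of the means of $F_0$. All new means will lie in this subspace and span it. By Lemma B.1(4), we may discard the remaining coordinates.

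For each $j=1,\dots,m$, add four components of weight $w$ with means

$$(\pm\rho e_j,\ \kappa e_j),\qquad(\pm2\rho e_j,\ 5\kappa e_j).$$

Translate $F_0$ by $\big(0,\,-12w\kappa\mathbf 1/(1-4mw)\big)$. The resulting mixture is centered and satisfies both assumptions of Section D.1.

Let $M_0$ be the covariance of the means of $F_0$. Then $\mathbb E[uu^\top]=10wI$, and

$$\mathbb E[aa^\top]=52w\kappa^2I+\frac{144w^2\kappa^2}{1-4mw}\mathbf 1\mathbf 1^\top+(1-4mw)M_0 .$$

Since $mw\le1/600$, the middle term has norm at most $(144/596)w\kappa^2<0.25\,w\kappa^2$. We can therefore fix $\kappa$ so large that

$$\mathbb E[aa^\top]\preceq52.4\,w\kappa^2I. \tag{13}$$

**The limit of large separation.** Put $D=1/w\ge600$. Tilting by $\theta=(\log y)e_j$ changes only the four unnormalized weights attached to direction $j$, and the total weight becomes $wZ(y)$. The untilted means of $u$ and $a$ are zero, so

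$$\langle u\rangle_\theta=\frac{U(y)}{Z(y)}e_j,\qquad\langle a\rangle_\theta=\kappa\frac{V(y)}{Z(y)}e_j .$$

The first is odd in $\theta$ and the second is even. Components of $F'_0$ have $u=0$, where both averages vanish. With $X=e^\beta$, summing over the added components gives

$$f_0(\beta)=\Phi(X),\qquad J_0(\beta)=2w\kappa^2\,\Gamma(X)\,I .$$

Let $\beta_-=\log5$ and $\beta_+=\log X_+$. By Lemma E.1 and (13), the following hold at $\eta=0$:

$$f_\eta(\beta_-)<600w,\qquad f_\eta(\beta_+)>1,\qquad J_\eta(\beta)\succ f_\eta(\beta)\,\mathbb E[aa^\top]\ \text{ for all }\beta\in[\beta_-,\beta_+]. \tag{14}$$

**Finite separation.** The inequalities are strict and the interval is compact. Hence (14) holds for $\eta=1/\rho$ whenever $\rho$ is large enough. Fix such a $\rho$.

For every $\delta\in[600w,1]$, the intermediate value theorem gives $\beta\in[\beta_-,\beta_+]$ with $f_\eta(\beta)=\delta$. Condition (11) then holds, so $B^*=B_\beta$ and $\mathrm{Col}(A)=\mathbb R^m\times\{0\}$. The means of $F_0'$ are orthogonal to this space. Under each component of $F_0'$, the feature $A^\top x$ therefore has law $\mathsf N(0,A^\top A)$. ∎

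As a numerical illustration, take $w=1/600$, $\delta=1$ and $\eta=0$. Then $e^{2\beta}\approx608$ and $\Gamma\approx27.4$, which exceeds the required $26.2$.

### E.3 Proof of Corollary 4.4

The lower bound follows from Theorem 3.1 and (1). The upper bound is trivial for $K<600$.

For $K\ge600$, let $F_0$ consist of $K-4$ equally weighted unit-covariance Gaussians whose means are equally spaced on a line in the plane. Apply Theorem 4.3 with $m=1$ and $w=1/K$. The resulting mixture is balanced and is not recovered at any $\delta\in[600/K,1]$.

By choosing first the spacing and then $\rho$ large, we make all distances between means arbitrarily large, and so make the Bayes error at most $\varepsilon$. The $K-4$ original components have identical feature distributions, so together they contribute at most $1/K$ to the accuracy of any classifier. The other four contribute at most $4/K$. ∎

### E.4 Proof of Proposition 4.6

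By Lemma B.1 and (4), $G(B^*)$ is continuous in the parameters. Its rank is therefore at least $j$ nearby. The identity $G(B^*)B^*=0$ then bounds the rank of $B^*$ by $d-j$.

For finite batches, each $L_N$ is finite, convex and differentiable. We check that $L_N\to L$ pointwise. Fix $B$, and let

$$Y_N=\log\Big(\frac1{N+1}\sum_{i=0}^Ne^{s_i}\Big),\qquad Y=\log\mathbb E_{\tilde x}e^{x^\top B\tilde x}.$$

The variable $Y$ is integrable. By the conditional law of large numbers, $Y_N\to Y$ almost surely.

We have $Y_N\ge\frac1{N+1}\sum_is_i$, and the right side is bounded in $L^2$. The negative parts of $Y_N$ are thus uniformly integrable, and Fatou's lemma gives $\liminf\mathbb EY_N\ge\mathbb EY$. In the other direction, Jensen's inequality gives

$$\mathbb E[Y_N\mid x,\hat x]\le\log\frac{e^{s_0}+Ne^Y}{N+1}.$$

The right side lies between $s_0$ and $Y$ and tends to $Y$. Dominated convergence gives $\limsup\mathbb EY_N\le\mathbb EY$.

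By Lemma B.3, $L_N\to L$ and $\nabla L_N\to G$ uniformly on compact sets. Fix $\epsilon>0$. For large $N$, strong convexity of $L$ implies $L_N(B)>L_N(B^*)$ for every PSD matrix with $\|B-B^*\|_F=\epsilon$. By convexity, PSD minimizers of $L_N$ exist and all lie within $\epsilon$ of $B^*$.

Any choice of minimizers $B_N$ therefore satisfies $\nabla L_N(B_N)\to G(B^*)$. For large $N$ this gradient has rank at least $j$. The optimality condition $\nabla L_N(B_N)B_N=0$ gives $\mathrm{rank}\,B_N\le d-j$. ∎
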